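\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Error Bound for Additive Tensor Autoregression, with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive tensor autoregression describes a tensor-valued time series through one low-rank plus sparse transition matrix per mode. Ghosh, Chakraborty and Roy stated a finite sample error bound for its penalized least squares estimator. As printed, the statement is false, because a multiple of the identity can be moved between modes without changing the data. We give a short proof of their Gaussian bound, with their rate and probability, under corrected hypotheses: the estimator obeys the spikiness constraint, the design is nondegenerate, the sample size is at least of order $d_{\max}/d_{\min}$, and in the two largest modes the rank is small and at most a quarter of the diagonal of the sparse component is nonzero. The tuning uses upper bounds on the ranks and sparsity levels. The proof needs no subspace decompositions, restricted cones or cross-spectra, and it verifies the curvature condition that it uses. With a larger sample size it also covers errors that are linear images of independent sub-exponential variables.
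\end{abstract}

\section{Introduction}\label{intro}

Many time series in economics and transportation are observed as matrices or tensors. Autoregressive models that respect this structure assign a transition matrix to each mode. The matrices act multiplicatively in \cite{cxy,lx}, and additively in \cite{zhang,grc}. Ghosh, Chakraborty and Roy \cite{gcr} treat the additive model for $d_1\times d_2\times d_3$ tensors, with the $k$th transition matrix the sum of a matrix of rank $R_k$ and a matrix with $s_k$ nonzero entries. Their main result, Theorem~3.1, asserts that under Gaussian errors the squared Frobenius error of the six estimated components satisfies
\begin{equation}\label{target}
e^2\le c_1\sum_{k=1}^3\Big\{Q_k^2\,\frac{R_kd_k+s_k\log d_k}{T}+\frac{\gamma^2\alpha_k^2s_k}{d_k^2}\Big\}
\quad\text{with probability at least }1-\max_k d_k^{-c_2}.
\end{equation}
Here $T$ is the sample size, $Q_k$ bounds certain spectral densities, $\gamma$ is the curvature of the loss, and the $\alpha_k$ are fixed spikiness parameters. Their Theorem~3.2 is the analogue for sub-exponential errors.

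Their argument, the only one we know of for this model, combines the matrix decomposition theory of \cite{anw} with the deviation bounds of \cite{bm}, as was done for vector autoregressions in \cite{blm}. It has three drawbacks.
\begin{enumerate}
\item[(a)] The deterministic part splits each of the six errors along a pair of subspaces, confines the pieces to three cones, and reassembles them through compatibility constants.
\item[(b)] The probabilistic part works with spectral and cross-spectral densities, and takes four more lemmas for heavier tails. Joint curvature in the three modes is asserted but not verified.
\item[(c)] The statement omits some hypotheses and is false without them (Section~\ref{repair}).
\end{enumerate}

This paper proves \eqref{target} for the spikiness-constrained estimator, suitably tuned, given a nondegenerate design, $T\gtrsim d_{\max}/d_{\min}$, and a condition that keeps the identity matrix out of the components. Two observations replace the machinery in (a) and (b). First, a mode-$k$ matrix acts on every mode-$k$ fibre of every observation. The loss is therefore strongly convex on a whole subspace of codimension two, and no cone is needed. This curvature and the noise bounds all follow from one inequality for quadratic forms and one net argument. Second, once the cones are gone, both penalties enter only through a one-line inequality for vectors. One further step, needed only because of (c), controls the two flat directions.

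Several ingredients are borrowed. The use of spikiness to separate the low-rank error from the sparse error is from \cite{anw}. Reducing time series deviations to quadratic forms is from \cite{bm}. Passing from vectors to matrices by a singular value inequality is the device of \cite{omfh}, used for the matrix lasso in \cite{ryz}. The trace ambiguity of Kronecker sums, their orthogonal decomposition and the gain from repeated fibres appear in \cite{tera}. A blockwise analysis of curvature on traceless directions appears in \cite{forw}. That an $\ell_1$ penalty resolves a shift ambiguity at a median is observed in \cite{fht} for multinomial regression.

Section~\ref{model} sets out the model and the corrections, Section~\ref{theo} states the results, and Section~\ref{disc} discusses their scope. All proofs are in the Appendix.

\section{The Additive Tensor Autoregressive Model}\label{model}

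Label the modes so that $d_1\ge d_2\ge d_3\ge2$. (If some $d_k=1$, then \eqref{target} asserts nothing.) Put $N=d_1d_2d_3$ and $n_k=N/d_k$. For a $d_k\times d_k$ matrix $F$, let $F^{(k)}$ be the $N\times N$ matrix that applies $F$ along mode $k$; for example, $F^{(2)}=I\otimes F\otimes I$. For a triple $X=(X_1,X_2,X_3)$ of such matrices, put $X^\oplus=\sum_kX_k^{(k)}$. After vectorization, the model of \cite{gcr} is
\[
y_t=B^\oplus y_{t-1}+\ep_t,\qquad B_k=L_k+S_k .
\]
The matrix $L_k$ has rank at most $R_k$, where $1\le R_k\le d_k$, and $S_k$ has at most $s_k$ nonzero entries. The errors $\ep_t$ are independent, identically distributed and centered, with covariance $\Sigma$. We observe $y_0,\dots,y_T$ from the stationary solution $y_t=\sum_{j\ge0}(B^\oplus)^j\ep_{t-j}$, where the series is assumed to converge in mean square.

\subsection{Estimation of the parameters}

Fix positive numbers $\alpha_k,\lambda_k,\mu_k$. The estimator $(\hat L_k,\hat S_k)_{k\le3}$ is any minimizer of
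\begin{equation}\label{obj}
\frac1{2T}\sum_{t=1}^T\norm{y_t-(L'+S')^\oplus y_{t-1}}_2^2+\sum_{k=1}^3\big(\lambda_k\norm{L_k'}_*+\mu_k\norm{S_k'}_1\big)
\quad\text{subject to }\norm{L_k'}_\infty\le\frac{\alpha_k}{d_k}.
\end{equation}
The norms $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise. The nuclear, spectral and Frobenius norms are $\norm\cdot_*$, $\norm\cdot_{sp}$ and $\norm\cdot_F$.

\subsection{Why the printed statement needs correction}\label{repair}

\noindent\textbf{The constraint.} The program in \cite{gcr} omits the constraint in \eqref{obj}, although the proof of Lemma~3.1 there uses it. The tuning in that paper has $\lambda_k<\mu_k$ for large $T$. Without the constraint, the inequality $\norm\cdot_*\le\norm\cdot_1$ would then force $\hat S_k=0$, whatever $S_k$ is.

\medskip\noindent\textbf{The identity matrix.} Replacing $(S_1,S_2)$ by $(S_1+aI,S_2-aI)$ does not change the data. For all large $a$ the sparsity levels are the same, and are at most $s_k+d_k$. So the right side of \eqref{target} is also the same. For widely separated values of $a$, the events in \eqref{target} are thus disjoint, and some have arbitrarily small probability. Hence \emph{no} estimator satisfies the printed theorem, and a condition on the diagonals is unavoidable. In this example the restricted set of \cite{gcr} contains the direction $(I,-I,0)$, along which the loss is constant, so the printed curvature assertion fails too.

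\medskip\noindent\textbf{The design.} The printed hypotheses allow $\Sigma=0$, in which case the data vanish. They also allow $Td_2d_3<d_1$. Then some $v\ne0$ is orthogonal to all mode-1 fibres of $y_0,\dots,y_{T-1}$, and the loss is constant along $(uv^\top,0,0)$ for every $u$. Curvature therefore requires both nondegeneracy and a lower bound on $T$. The proof in \cite{gcr} tacitly takes $T\gtrsim d_1$, when it replaces $\min\{\eta,\eta^2\}$ by $\eta^2$ for $\eta\asymp\sqrt{d_1/T}$. We need only $T\gtrsim d_1/d_3$.

\section{Theoretical Results}\label{theo}

Put $U_k=\hat L_k-L_k$ and $V_k=\hat S_k-S_k$. The error to be bounded is
\[
e^2=\sum_{k=1}^3\big(\norm{U_k}_F^2+\norm{V_k}_F^2\big).
\]
We first state a deterministic bound under three assumptions, and then show that the two which involve the data hold with high probability.

\medskip\noindent\textbf{Additional notation.} For a triple $X$, let
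\[
\norm X^2=\sum_k\norm{X_k}_F^2,\qquad q(X)=\frac1T\sum_{t=1}^T\norm{X^\oplus y_{t-1}}_2^2 .
\]
The $d_k\times d_k$ noise matrix $D_k$ is defined by $\langle D_k,F\rangle=\frac1T\sum_t\ep_t^\top F^{(k)}y_{t-1}$ for all $F$, and agrees with the one in \cite{gcr}. We write $\rho^2=\sum_k(R_k\lambda_k^2+s_k\mu_k^2)$. The letter $C$ denotes an absolute constant that may change between occurrences. In the sub-exponential case it may depend on the two tail parameters.

\begin{assumption}[Curvature]\label{curv}
For some $\gamma>0$, we have $q(X)\ge\gamma\norm X^2$ whenever $\tr X_1=\tr X_2=0$.
\end{assumption}

\begin{assumption}[Identifiability]\label{ident}
\textup{(i)} $\norm{L_k}_\infty\le\alpha_k/d_k$ for $k=1,2,3$. \textup{(ii)} For $k=1,2$, at most $d_k/4$ diagonal entries of $S_k$ are nonzero, and either $R_k\le c_0d_k$ or $s_k\ge c_0d_k$, where $c_0=10^{-5}$.
\end{assumption}

Part (i) is the incoherence assumption of \cite{gcr}. The last clause of (ii) is covered by the standing assumption $R_k\ll d_k$ of that paper, and it also holds whenever $R_k\le s_k$. The condition on the diagonals is the addition.

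\begin{assumption}[Regularization parameters]\label{reg}
\textup{(i)} $\lambda_k\ge4\norm{D_k}_{sp}$ and $\mu_k\ge4\norm{D_k}_\infty+4\gamma\alpha_k/d_k$ for $k=1,2,3$. \textup{(ii)} $d_k\mu_k\ge4d_3\mu_3$ and $2\sqrt{R_k}\,\lambda_k\ge\rho$ for $k=1,2$.
\end{assumption}

Part (i) is again from \cite{gcr}. Part (ii) only balances the parameters against one another.

\begin{lem}\label{det}
Under Assumptions~\ref{curv}--\ref{reg}, every minimizer of \eqref{obj} satisfies $e\le C\rho/\gamma$.
\end{lem}

For random errors, two numbers describe the process. Let $Q$ be the larger of the spectral norms of the covariance matrices of the stacked vectors $(y_0,\dots,y_{T-1})$ and $(\ep_1,\dots,\ep_T)$. Let $m$ be the largest number such that $\E q(X)\ge m\norm{X^\oplus}_F^2$ for all $X$. Then $\lambda_{\min}(\Sigma)\le m\le Q$, so $m>0$ whenever $\Sigma$ is nonsingular. Put $\kappa=Q/m$.

The number $Q_k$ of \cite{gcr} bounds the spectral densities of the sequences of mode-$k$ fibres of the data and of the errors, which are assumed stationary there. Any finite stretch of a stationary sequence with spectral density $f$ has covariance norm at most $2\pi\operatorname{ess\,sup}\norm f_{sp}$ \cite[Proposition~2.3]{bm}. Hence $Q\le2\pi Q_k$ for each $k$.

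The theorems of \cite{gcr} leave the tuning unspecified. We use the following, where $\bar\alpha=\max_k\alpha_k$, $C_0$ is a large constant, and $\beta=1$ for Gaussian errors:
\begin{equation}\label{tune}
\begin{gathered}
\gamma=\frac{mn_1}2,\qquad \ell_k=C_0Q\sqrt{\frac{n_kd_k^\beta}T},\qquad \nu_k=C_0Q\sqrt{\frac{n_k\log^\beta d_k}T}+\frac{4\gamma\bar\alpha}{d_k},\\
(\mu_1,\mu_2,\mu_3)=(4\nu_1,4\nu_2,\nu_3),\qquad \rho_0^2=\sum_k(R_k\ell_k^2+s_k\mu_k^2),\qquad\lambda_k=\frac{\rho_0}{\sqrt{R_k}} .
\end{gathered}
\end{equation}

\begin{thm}\label{gauss}
Let $\ep_t\sim N(0,\Sigma)$ and $\beta=1$. There are absolute constants $C_0$ and $C$ with the following property. Suppose that Assumption~\ref{ident} holds, that $m>0$, and that
\begin{equation}\label{size}
Td_3\ge C_0\kappa^2d_1^\beta .
\end{equation}
Use the tuning \eqref{tune}. Then, with probability at least $1-1/d_3$, Assumptions~\ref{curv} and~\ref{reg} hold and every minimizer of \eqref{obj} satisfies
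\begin{equation}\label{sharp}
e^2\le C\sum_{k=1}^3\Big\{\frac{Q^2n_k}{\gamma^2}\cdot\frac{R_kd_k^\beta+s_k\log^\beta d_k}T+\frac{\bar\alpha^2s_k}{d_k^2}\Big\}.
\end{equation}
In particular, \eqref{target} holds with $c_2=1$ and with $c_1$ depending only on $m,\alpha_1,\alpha_2,\alpha_3$.
\end{thm}

When all dimensions equal $d$, we have $Q^2n_k/\gamma^2=4\kappa^2/d^2$. The stochastic terms in \eqref{sharp} are then smaller than those in \eqref{target} by a factor of order $d^2$, and \eqref{size} reads $T\ge C_0\kappa^2$. In any shape, \eqref{size} fails only if $\kappa^2d_1/T>d_3/C_0$, and then the right side of \eqref{target} is not small. The Kronecker sum form of $\Sigma$ assumed in \cite{gcr} is not needed. Since $\gamma$ grows with the dimensions, we also show in Remark~\ref{nogamma} that a slightly different tuning gives \eqref{target} with the factor $\gamma^2$ deleted.

\subsection{Estimation error bound for sub-exponential errors}

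Theorem~3.2 of \cite{gcr} mentions only the tails of the coordinates of $\ep_t$. Its proof, however, applies an inequality for independent variables to the whitened process. We make independence an explicit hypothesis.

\begin{thm}\label{subexp}
Let $\ep_t=\Sigma^{1/2}\xi_t$, where the coordinates $\xi_{ti}$ are independent and centered, have variance one, and satisfy $\E\exp(|\xi_{ti}/K|^\theta)\le2$ for some $K>0$ and $\theta\in(0,1]\cup\{2\}$. Put $\beta=2/\theta$. Suppose that Assumption~\ref{ident}, $m>0$ and \eqref{size} hold, and use the tuning \eqref{tune}. Then Assumptions~\ref{curv} and~\ref{reg} and the bound \eqref{sharp} hold with probability at least $1-\exp(-\log^\beta d_3)$, where $C_0$ and $C$ depend only on $\theta$ and $K$. On the same event, the inequality in \eqref{target} holds with $R_kd_k^\beta+s_k\log^\beta d_k$ in the numerator and with $c_1$ depending only on $\theta,K,m,\alpha_1,\alpha_2,\alpha_3$.
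\end{thm}

\section{Discussion}\label{disc}

The proof separates what \cite{gcr} derives from what it takes for granted. If the curvature inequality is granted at the estimation error itself, as it is there, then Steps~1 and~3 below already prove Lemma~\ref{det}. Step~2, and part (ii) of Assumptions~\ref{ident} and~\ref{reg}, serve only to handle the identity matrix.

The same two steps cover models that violate Assumption~\ref{ident}(ii). Among the observationally equivalent parameters $(L_k,S_k+a_kI)$ with $a_1+a_2+a_3=0$, choose the one for which $U_1+V_1$ and $U_2+V_2$ have trace zero. Assumption~\ref{curv} applies directly to this error. Under the remaining hypotheses, the squared distance from the estimator to the equivalence class therefore obeys \eqref{sharp} with $s_k+d_k$ in place of $s_k$. For this one may take $\lambda_k=\ell_k$ and $\mu_k=\nu_k$, which do not involve $R_k$ or $s_k$.

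We do not claim that \eqref{size} is optimal. For Gaussian errors and bounded $\kappa$, it exceeds the necessary condition for curvature in Section~\ref{repair} by a factor of order $d_2$. We also make no claim for errors that satisfy only coordinatewise tail bounds.

\begin{thebibliography}{99}
\bibitem{cxy} R.~Chen, H.~Xiao and D.~Yang. Autoregressive models for matrix-valued time series. \emph{J. Econometrics} 222 (2021).
\bibitem{lx} Z.~Li and H.~Xiao. Multi-linear tensor autoregressive models. Preprint, 2021.
\bibitem{zhang} H.-F.~Zhang. Additive autoregressive models for matrix valued time series. \emph{J. Time Series Anal.} 45 (2024).
\bibitem{grc} D.~Ghosh, S.~Roy and N.~Chakraborty. High-dimensional regularized additive matrix autoregressive model. arXiv:2506.01403, 2025.
\bibitem{gcr} D.~Ghosh, N.~Chakraborty and S.~Roy. Regularized high-dimensional additive tensor autoregressive model. arXiv:2608.26366, 2026.
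\bibitem{anw} A.~Agarwal, S.~Negahban and M.~J.~Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40 (2012).
\bibitem{bm} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43 (2015).
\bibitem{blm} S.~Basu, X.~Li and G.~Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. \emph{IEEE Trans. Signal Process.} 67 (2019).
\bibitem{omfh} S.~Oymak, K.~Mohan, M.~Fazel and B.~Hassibi. A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178, 2011.
\bibitem{ryz} R.~Y.~Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.
\bibitem{tera} K.~Greenewald, S.~Zhou and A.~Hero. Tensor graphical lasso (TeraLasso). \emph{J. R. Stat. Soc. B} 81 (2019).
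\bibitem{forw} C.~Franks, R.~Oliveira, A.~Ramachandran and M.~Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
\bibitem{fht} J.~Friedman, T.~Hastie and R.~Tibshirani. Regularization paths for generalized linear models via coordinate descent. \emph{J. Stat. Softw.} 33 (2010).
\bibitem{mirsky} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11 (1960).
\bibitem{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28 (2000).
\bibitem{gss} F.~G\"otze, H.~Sambale and A.~Sinulis. Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. \emph{Electron. J. Probab.} 26 (2021); arXiv:1903.05964.
\end{thebibliography}

\appendix
\section{Proofs of the theoretical results}

\subsection*{Proof of Lemma~\ref{det}}

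Put $\Delta_k=U_k+V_k$ and $P=\sum_k(\lambda_k\norm{U_k}_*+\mu_k\norm{V_k}_1)$.

\medskip\noindent\emph{Step 1: the basic inequality.} If a vector $x$ has at most $s$ nonzero entries, the triangle inequality on its support gives
\[
\norm{x+v}_1\ge\norm x_1+\norm v_1-2\sqrt s\,\norm v_2\qquad\text{for all }v.
\]
Mirsky's inequality \cite{mirsky} states that $\norm{L+U}_*\ge\norm{\sigma(L)-\sigma(U)}_1$, where $\sigma$ lists the singular values in decreasing order. So the display also holds for matrices, with nuclear norm, rank and Frobenius norm in place of $\ell_1$ norm, support size and $\ell_2$ norm. By Cauchy--Schwarz, passing from the true parameter to the estimator raises the penalty by at least $P-2\rho e$. It changes the loss by $\frac12q(\Delta)-\sum_k\langle D_k,\Delta_k\rangle$, which is at least $\frac12q(\Delta)-\frac14P$ by Assumption~\ref{reg}(i). The true parameter is feasible, so $\frac12q(\Delta)+\frac34P\le2\rho e$. In particular,
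\begin{equation}\label{basic}
q(\Delta)\le5\rho e,\qquad P\le3\rho e .
\end{equation}

\medskip\noindent\emph{Step 2: the two flat directions.} For $k=1,2$ put $\tau_k=\tr\Delta_k/d_k$ and $b_k=d_k^{-1/2}\sum_i|(U_k)_{ii}|$. Let
\[
W=\big(\Delta_1-\tau_1I,\ \Delta_2-\tau_2I,\ \Delta_3+(\tau_1+\tau_2)I\big).
\]
Then $W^\oplus=\Delta^\oplus$, so Assumption~\ref{curv} gives $\gamma\norm W^2\le q(\Delta)\le5\rho e$.

Moving $\tau_kI$ from $\hat S_k$ to $\hat S_3$ preserves the loss and the constraint, so it cannot lower the penalty. Since $\mu_3d_3\le\mu_kd_k/4$, this gives
\[
\norm{\hat S_k}_1-\norm{\hat S_k-\tau_kI}_1\le d_k|\tau_k|/4 .
\]
Each diagonal entry $x$ of $\hat S_k-\tau_kI=S_k+W_k-U_k$ contributes $|x+\tau_k|-|x|$ to the left side. Bound this below by $|\tau_k|-2|x|$ where $S_k$ vanishes, and by $-|\tau_k|$ at the other positions, of which there are at most $d_k/4$. The left side is therefore at least $d_k|\tau_k|/2-2\sqrt{d_k}\,(\norm{W_k}_F+b_k)$. Hence $\sqrt{d_k}\,|\tau_k|\le8(\norm{W_k}_F+b_k)$. As $d_3\le d_k$,
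\[
\norm\Delta\le\norm W+\sum_{k\le2}\sqrt{2d_k}\,|\tau_k|\le17\norm W+12(b_1+b_2).
\]
If $R_k\le c_0d_k$, then \eqref{basic} and Assumption~\ref{reg}(ii) give $b_k\le\norm{U_k}_*/\sqrt{d_k}\le3\rho e/(\lambda_k\sqrt{d_k})\le6\sqrt{c_0}\,e\le e/48$. If $s_k\ge c_0d_k$, then $b_k\le2\alpha_k/\sqrt{d_k}\le C\sqrt{s_k}\,\mu_k/\gamma\le C\rho/\gamma$. In all cases,
\begin{equation}\label{delta}
\norm\Delta\le e/2+C\sqrt{\rho e/\gamma}+C\rho/\gamma .
\end{equation}

\medskip\noindent\emph{Step 3: separating the components.} Since $\norm{U_k}_\infty\le2\alpha_k/d_k\le\mu_k/(2\gamma)$,
\[
e^2=\norm\Delta^2-2\sum_k\langle U_k,V_k\rangle\le\norm\Delta^2+P/\gamma .
\]
With \eqref{basic} and \eqref{delta}, this gives $e/2\le C\sqrt{\rho e/\gamma}+C\rho/\gamma$, and so $e\le C\rho/\gamma$. \qed

\subsection{Proof of the error bound for Gaussian errors}\label{proofg}

Let $\xi$ be a standard Gaussian vector and $H$ a square matrix. For $x>0$ and $\beta=1$,
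\begin{equation}\label{hw}
\Pr\big\{|\xi^\top H\xi-\tr H|>C\big(\norm H_F\sqrt x+\norm H_{sp}\,x^\beta\big)\big\}\le2\exp(-x).
\end{equation}
This is the usual Chernoff bound (compare \cite{lm}). Symmetrize $H$, which increases neither norm, and diagonalize it. For a standard normal $g$ and $|a|\le\frac14$, we have $\log\E\exp(a(g^2-1))\le2a^2$. So for $0<a\le1/(4\norm H_{sp})$, each of $\pm(\xi^\top H\xi-\tr H)$ exceeds $2a\norm H_F^2+x/a$ with probability at most $\exp(-x)$. Take $a=\min\{\sqrt x/\norm H_F,\,1/(4\norm H_{sp})\}$.

Gaussianity is not used again. We write the rest of the proof for any $\beta\ge1$ for which \eqref{hw} holds.

\medskip\noindent\emph{One deviation bound.} Let $z_t$ stand for either $\ep_t$ or $y_{t-1}$, and put
\[
Z(M)=\frac1T\sum_{t=1}^T\big(z_t^\top My_{t-1}-\E\,z_t^\top My_{t-1}\big).
\]
If $\norm M_{sp}\le1$ and $\norm M_F^2\le r$, then with probability at least $1-2\exp(-x)$,
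\begin{equation}\label{dev}
|Z(M)|\le h(r,x):=CQ\big(\sqrt{rx/T}+x^\beta/T\big).
\end{equation}
To see this, write $\ep_t=\Sigma^{1/2}\xi_t$ and first discard the $\xi_t$ with $t<-J$, which only decreases covariances. The stacked vectors $(z_t)$ and $(y_{t-1})$ are then $A_1\xi$ and $A_2\xi$, with $\norm{A_i}_{sp}^2\le Q$. Apply \eqref{hw} to $H=A_1^\top(I_T\otimes M)A_2$, which has $\norm H_{sp}\le Q$ and $\norm H_F\le Q\sqrt{Tr}$. Finally let $J\to\infty$; the truncated $Z(M)$ converges in $L^1$.

\medskip\noindent\emph{One net.} Consider a multilinear form in at most four unit vectors, each of dimension at most $d$, where $d\ge d_3$. Each sphere has a $\frac18$-net with at most $17^d$ points. Replacing the arguments by net points one at a time shows that the supremum of the absolute value of the form is at most twice its maximum on the nets. Put $p=\frac19\exp(-\log^\beta d_3)$. For a large constant $C_1$, the choice $x=C_1d$ makes \eqref{dev} hold at all of the at most $17^{4d}$ tuples, except with probability $p$. Likewise, $x=C_1\log^\beta d$ suffices for any $d^2$ matrices. We use nine such events below, so the total failure probability is at most $\exp(-\log^\beta d_3)$.

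\medskip\noindent\emph{Curvature.} Take $z_t=y_{t-1}$. For each of the three pairs of modes $\{j,k\}$, with remaining mode $l$, apply the net to the form $Z\big((uv^\top)^{(j)}(u'v'^\top)^{(k)}\big)$, with $r=d_l$ and $d=d_1$. It is bounded by $2h(d_l,C_1d_1)$. By \eqref{size} and $\kappa\ge1$, this is at most $md_l/6$ once $C_0$ is large. Singular value decompositions now give
\[
|Z(F^{(j)}G^{(k)})|\le\frac{md_l}6\norm F_*\norm G_*\qquad\text{for all }F,G.
\]
Expand $q(X)-\E q(X)=Z\big((X^\oplus)^\top X^\oplus\big)$ into nine terms. For the mixed terms take $(F,G)=(X_j^\top,X_k)$, and use $\norm{X_k}_*\le\sqrt{d_k}\,\norm{X_k}_F$ and $d_l\sqrt{d_jd_k}=\sqrt{n_jn_k}$. For the others take $(F,G)=(I,X_k^\top X_k)$, and use $d_ld_j=n_k$. The result is
\[
|q(X)-\E q(X)|\le\frac m6\Big(\sum_k\sqrt{n_k}\,\norm{X_k}_F\Big)^2\le\frac m2\sum_kn_k\norm{X_k}_F^2 .
\]
If $\tr X_1=\tr X_2=0$, then $\langle X_j^{(j)},X_k^{(k)}\rangle=d_l\tr X_j\tr X_k=0$ for $j\ne k$, so $\E q(X)\ge m\sum_kn_k\norm{X_k}_F^2$. Since $n_k\ge n_1$, Assumption~\ref{curv} holds with $\gamma=mn_1/2$.

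\medskip\noindent\emph{Noise.} Take $z_t=\ep_t$. As $\ep_t$ is independent of $y_{t-1}$, we have $u^\top D_kv=Z((uv^\top)^{(k)})$, and here $r=n_k$. For each $k$, apply \eqref{dev} on the net and at the $d_k^2$ pairs of coordinate vectors. For large $C_0$ this gives
\[
4\norm{D_k}_{sp}\le8h(n_k,C_1d_k)\le\ell_k,\qquad 4\norm{D_k}_\infty\le4h(n_k,C_1\log^\beta d_k)\le\nu_k-4\gamma\bar\alpha/d_k .
\]
The term $x^\beta/T$ of $h$ is absorbed in the first bound because $d_k^\beta\le Tn_k$, by \eqref{size}. It is absorbed in the second because there $x^{2\beta-1}\le Cd_k\le CTn_k$. Since $\lambda_k\ge\ell_k$ and $\mu_k\ge\nu_k$, Assumption~\ref{reg}(i) holds.

\medskip\noindent\emph{Conclusion.} The quantity $d_k\nu_k=C_0Q\sqrt{Nd_k\log^\beta d_k/T}+4\gamma\bar\alpha$ increases with $d_k$. Also $\rho^2=3\rho_0^2+\sum_ks_k\mu_k^2\le4\rho_0^2$. These two facts give Assumption~\ref{reg}(ii). Lemma~\ref{det} yields $e^2\le C\rho_0^2/\gamma^2$, which is \eqref{sharp}.

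To obtain \eqref{target}, recall that $Q\le2\pi Q_k$. The first mode has $Q^2n_1/\gamma^2\le4\kappa^2$, as required. For $k=2,3$ we have $Q^2n_k/\gamma^2\le4\kappa^2d_1/(d_3d_k^2)$. As $R_k\le d_k$, the rank term of mode $k$ is at most $4\kappa^2R_1d_1^\beta/T$. By \eqref{size}, its sparsity term is at most $4s_k(\log^\beta d_k)/d_k^2$. This is at most $C\gamma^2s_k/(m^2d_k^2)$, because $\gamma/m\ge d_k$. Finally, $\bar\alpha^2s_k/d_k^2\le\bar\alpha^2\gamma^2s_k/(m^2d_k^2)$. \qed

\begin{rem}\label{nogamma}
To delete the factor $\gamma^2$ from \eqref{target}, drop the first summand of $\nu_2$ and of $\nu_3$, and add $d_2\ell_2^2+d_3\ell_3^2\le C\gamma^2\kappa^2d_1^\beta/T$ to $\rho_0^2$. The condition $\mu_k\ge4\norm{D_k}_\infty$ was used only to bound $\langle D_k,V_k\rangle$ in Step~1. For $k=2,3$ use instead $\sum_{k\ge2}\langle D_k,V_k\rangle\le\sum_{k\ge2}\sqrt{d_k}\,\norm{D_k}_{sp}\norm{V_k}_F\le\rho e/4$. Then \eqref{basic} still holds, and so
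\[
e^2\le C\rho_0^2/\gamma^2\le C\kappa^2\,\frac{R_1d_1^\beta+s_1\log^\beta d_1}T+C\sum_k\frac{\bar\alpha^2s_k}{d_k^2}.
\]
\end{rem}

\subsection{Proof of the error bound for sub-exponential errors}

Let $\xi$ have finitely many independent coordinates as in Theorem~\ref{subexp}, and let $H$ be symmetric. Proposition~1.1 of \cite{gss} states that, for $w>0$,
\[
\Pr\big\{|\xi^\top H\xi-\tr H|\ge w\big\}\le2\exp\Big(-\frac1C\min\Big\{\frac{w^2}{K^4\norm H_F^2},\Big(\frac w{K^2\norm H_{sp}}\Big)^{\theta/2}\Big\}\Big),
\]
where $C$ depends at most on $\theta$. After symmetrization, this gives \eqref{hw} with $\beta=2/\theta$. The proof in Section~\ref{proofg} now applies without change. \qed

\end{document}
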